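\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb,amsmath,xspace}

\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}\xspace}
\newcommand{\TwoExpTime}{\textnormal{\textsc{2ExpTime}}\xspace}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\cut}[1]{\lfloor #1\rfloor_K}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Fuz}{\mathcal{Z}}

\spnewtheorem{thm}[theorem]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{cor}[theorem]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[theorem]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{prop}[theorem]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\upshape}
\spnewtheorem{expl}[theorem]{Example}{\bfseries}{\upshape}
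\spnewtheorem{alg}[theorem]{Algorithm}{\bfseries}{\upshape}

\begin{document}

\title{Dichotomies for Satisfiability\\ in Quantitative $\mu$-Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In arithmetic $\mu$-calculi such as the graded or the Presburger $\mu$-calculus, numbers are compared with a threshold within one transition step, and only Boolean values enter the recursion. We study satisfiability when the fixpoint variables themselves take numerical values. Numbers are coded in binary, and formulas are equation systems with unrestricted alternation. Over finite chains of values, translating to two-valued logic gives a doubly exponential procedure. We show that satisfiability is in \ExpTime for every coalgebraic $\mu$-calculus over finite chains that has an exponential-time one-step satisfiability problem and non-expansive operators. For connectives, this condition is exact. Extend the relational $\mu$-calculus with constant shifts by any finite set of monotone real functions, evaluated in polynomial time to a number of bits given in the input. Then satisfiability is \ExpTime-complete if all these functions are non-expansive, and \TwoExpTime-complete otherwise.

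Two further results concern semantics without rounding. Over $\mathbb N\cup\{\infty\}$, the $\mu$-calculus with recursion through sums, products, minima and maxima is \ExpTime-complete for finite thresholds, and becomes \TwoExpTime-complete if threshold tests may occur inside the recursion. Over $[0,1]$, the fuzzy $\mu$-calculus with shifts and finitely many monotone \L ukasiewicz connectives is \ExpTime-complete if these are non-expansive, and undecidable otherwise.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus~\cite{Kozen83} describes the long-run behaviour of transition systems by least and greatest fixpoints. Numbers have been added to it in two ways. In \emph{arithmetic} $\mu$-calculi, such as the graded $\mu$-calculus~\cite{KSV02}, a modality computes a number from the successors of a state and immediately compares it with a threshold. In \emph{quantitative} $\mu$-calculi~\cite{HK97,MM07,MS17}, the number is the value of the formula and is fed back into the recursion. Logics of the second kind can define accumulated costs, numbers of paths and expected rewards. Research on them has concentrated on semantics and model checking.

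For logics of the first kind, the coalgebraic $\mu$-calculus~\cite{CKP11} provides a uniform theory of satisfiability. Hausmann and Schr\"oder~\cite{HS19,HS24} show that satisfiability is in \ExpTime whenever the \emph{one-step satisfiability problem}, which concerns a single transition, can be solved in exponential time. This covers linear and polynomial inequalities with coefficients in binary. They also treat model checking for $\mu$-calculi with values in finite lattices~\cite{HS21}, but their satisfiability results are two-valued. A variable~$X$ with values in $\{0,\dots,B\}$ can be replaced with one Boolean variable for each statement $X\ge c$, as is common in many-valued logic (cf.~\cite{BG04}). With~$B$ in binary, this yields a doubly exponential bound.

We investigate when the second exponential can be avoided. The answer is governed by \emph{non-expansiveness}: changing the arguments of an operator by at most~$d$ must change its value by at most~$d$. Gebhart, Schr\"oder and Wild have shown that certain non-expansive logics \emph{without} fixpoints are no harder than their two-valued counterparts~\cite{GSW25a,GSW25b}. We prove that over finite chains, non-expansive operators and an exponential-time one-step problem guarantee satisfiability checking in \ExpTime, at every alternation depth and without guardedness assumptions (Theorem~\ref{thm:main}). Distances may be measured on any scale. For $B=1$ the condition is vacuous, and we recover the generic bound of~\cite{HS19}.

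Together with matching lower bounds, this gives the following results. Throughout, formulas are presented as equation systems, so subterms may be shared.
\begin{itemize}
\item \emph{Finite precision} (Theorem~\ref{thm:dichotomy}). Add a finite set~$F$ of monotone real functions to the relational $\mu$-calculus with constant shifts, and evaluate with~$b$ bits, where~$b$ is part of the input. Assume that the rounded functions are computable in polynomial time. Satisfiability is \ExpTime-complete if all functions in~$F$ are non-expansive, and \TwoExpTime-complete in every other case. As the two classes differ, the separation is unconditional.
\item \emph{Integer arithmetic} (Theorem~\ref{thm:integer}). Let variables range over $\mathbb N\cup\{\infty\}$, and allow recursion through $+$, $\cdot$, $\min$, $\max$ and summation over successors. This logic contains the graded and the Presburger $\mu$-calculus. Satisfiability for finite thresholds is \ExpTime-complete. It is \TwoExpTime-complete if numerical threshold tests are also allowed inside the recursion.
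\item \emph{Real values} (Theorem~\ref{thm:fuzzy}). Add finitely many monotone \L ukasiewicz connectives to the $[0,1]$-valued fuzzy $\mu$-calculus with shifts. Satisfiability is \ExpTime-complete if they are all non-expansive, and undecidable otherwise.
\end{itemize}
The upper bound also applies to the quantitative probabilistic $\mu$-calculus with rounded expectations. To our knowledge these results are new. The closest singly exponential bounds that we know of concern non-expansive fuzzy $\mathcal{ALC}$ with global assumptions~\cite{GSW25a} and path counting in graded CTL~\cite{BMM12}. Neither logic has alternating fixpoints.

The upper bound rests on a certificate that records just one number per variable and state. The certificate distinguishes dependencies that need the full recorded value from those that leave some slack, and only the former are subject to a parity condition. Non-expansive operators cannot use up slack, so infinitely many slack steps discharge any obligation. This idea has precursors for fixed finite systems: the criterion of Baldan et al.\ for a fixpoint of a non-expansive map to be extremal~\cite{BEKP23}, and good-for-energy strategies in energy parity games~\cite{CD12}. Nested integer equations are solved in~\cite{GS07}. We prove the principle for nested fixpoints over arbitrary coalgebras and arbitrary scales, and then apply the method of tracking automata from~\cite{HS19}. For the lower bound, we amplify any failure of non-expansiveness into a threshold test. With such tests, a single alternation of fixpoints can supervise an exponentially large memory.

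Section~\ref{sec:prelim} introduces the logics, and Section~\ref{sec:cert} the certificates. Section~\ref{sec:alg} contains the algorithm and its applications, and Section~\ref{sec:correct} its correctness proof. The lower bounds follow in Section~\ref{sec:lower}.

\section{The Quantitative Coalgebraic $\mu$-Calculus}\label{sec:prelim}

Values are taken from a complete chain~$V$. Unless stated otherwise, $V=\{0,\dots,B\}$ with $B\ge1$. We write $\oplus$ and~$\ominus$ for addition and subtraction truncated to~$V$, and call the maps $x\mapsto x\oplus c$ and $x\mapsto x\ominus c$ \emph{shifts}.

Models are \emph{coalgebras} $\xi\colon C\to TC$ for a set functor~$T$. A \emph{connective} is a monotone map $V^m\to V$. A \emph{modality} is a monotone $V$-valued predicate lifting, that is, a family of monotone maps $\heartsuit_Y\colon (V^m)^Y\to V^{TY}$ that is \emph{natural}:
\[
\heartsuit_Z(u)(Tg(t))=\heartsuit_Y(u\circ g)(t)\qquad\text{for } g\colon Y\to Z,\ u\colon Z\to V^m,\ t\in TY.
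\]
Connectives and modalities are called \emph{operators}. Propositional atoms and their negations (\emph{literals}) are nullary modalities; we suppress the factor of~$T$ that interprets them. A \emph{logic} specifies, for each admitted~$B$, a functor and a set of named operators. We assume that connectives can be evaluated in time exponential in a polynomial of $\log B$ and the length of their name. Names include arities, in unary.

\begin{defn}[Systems]
A \emph{system}~$E$ is a list of equations
\[
X_i=_{\eta_i}o_i(X_{j_1},\dots,X_{j_m})\qquad(1\le i\le n),
\]
where $\eta_i\in\{\mu,\nu\}$ and~$o_i$ is an operator. An equation is \emph{local} if~$o_i$ is a connective, and \emph{modal} otherwise. The \emph{size}~$|E|$ is the length of the list plus that of~$B$, with all numbers in binary.

Over a coalgebra $(C,\xi)$, a \emph{position} is a pair $p=(x,i)$ with $x\in C$ and $1\le i\le n$. The set $\dep(p)$ consists of the positions $(y,j)$ such that~$X_j$ is an argument of equation~$i$, with $y=x$ if the equation is local and $y\in C$ arbitrary if it is modal. The equation induces a monotone map $f_p\colon V^{\dep(p)}\to V$, where a modality is evaluated at~$\xi(x)$. The \emph{solution}~$s$ assigns a value to each position. It is obtained by taking the $\eta_1$-fixpoint in~$V^C$ of the first equation with the other variables as parameters, substituting the result, and continuing in this way; so~$X_n$ is outermost.

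The \emph{satisfiability problem} asks, given~$E$ and a \emph{goal} $X_g\ge c$, whether $s(x,g)\ge c$ for some state~$x$ of some coalgebra.
\end{defn}

\noindent Formulas with binders $\mu X$ and $\nu X$ translate into systems with one equation per subformula. We use compound right-hand sides as abbreviations for additional innermost equations. The \emph{components} of~$E$ are the strongly connected components of its dependency graph on variables. An argument of equation~$i$ is \emph{recursive} if it lies in the component of~$X_i$.

We give index~$i$ the \emph{priority} $2i$ if $\eta_i=\nu$, and $2i-1$ if $\eta_i=\mu$. An infinite sequence of objects carrying indices is \emph{even} if the largest priority occurring infinitely often is even. The \emph{evaluation game} is played on pairs $(p,c)$ with $1\le c\le B$. At $(p,c)$, Eloise picks $u\in V^{\dep(p)}$ with $f_p(u)\ge c$, and Abelard answers with $(p',c')$ such that $1\le c'\le u(p')$. A player who cannot move loses, and Eloise wins the even infinite plays. The next result is~\cite[Theorem~4.8]{BKMP19} for the lattice~$V^C$. It holds for arbitrary monotone right-hand sides, in particular for compound ones.

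\begin{thm}[\cite{BKMP19}]\label{thm:game}
Eloise wins $(p,c)$ if and only if $c\le s(p)$.
\end{thm}

\noindent As in every parity game, she has one positional strategy that wins from her entire winning region~\cite{Zielonka98}. To change the set of values, we use a standard fact from abstract interpretation (cf.~\cite{BKP20}).

\begin{lem}[Transfer]\label{lem:transfer}
Let $\pi\colon V\to V'$ be a map of complete chains that preserves all suprema. Consider systems over~$V$ and~$V'$ with the same positions and fixpoint types such that $\pi(f_p(u))\le f'_p(\pi\circ u)$ for all $p,u$. Then their solutions satisfy $\pi\circ s\le s'$. The same holds with infima and~$\ge$.
\end{lem}
\begin{proof}
For one equation, $\pi(\nu f)$ is a postfixpoint of~$f'$, and the right adjoint of~$\pi$ maps $\mu f'$ to a prefixpoint of~$f$. Hence $\pi(\eta f)\le\eta f'$ for $\eta\in\{\mu,\nu\}$. The argument works with parameters, so the hypothesis is preserved when an equation is eliminated.\qed
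\end{proof}

\begin{expl}\label{ex:logics}
We consider four families of logics. The last two have infinite sets of values.
\begin{enumerate}
\item \emph{The relational logic $\Rel(F)$.} Let~$F$ be a finite set of monotone functions $f\colon[0,1]^m\to[0,1]$. For $B=2^b$ and $x\in V^m$, put $f_b(x)=\lfloor B\cdot f(x/B)\rfloor$. We call~$F$ \emph{effective} if each $f_b(x)$ is computable in time polynomial in~$b$. The logic is interpreted over Kripke models, with literals taking the values~$0$ and~$B$. Its connectives are the constants, $\min$, $\max$, the shifts, and~$f_b$ for $f\in F$. The modalities $\Diamond$ and~$\Box$ take the maximum and the minimum over the successors. Typical members of~$F$ are $(x+y)/2$, which is non-expansive for the supremum norm, and $xy$ or $\min(x+y,1)$, which are not.

\item \emph{The probabilistic variant of $\Rel(F)$} is interpreted over Markov chains. Its modalities take the expectation over the successors, rounded down or up. This is the logic of~\cite{HK97} in fixed-point arithmetic. Rounding happens in every step, so we do not claim that its values approximate the unrounded ones.

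\item \emph{The integer $\mu$-calculus} has $V=\mathbb N\cup\{\infty\}$. It is interpreted over multigraphs, where a state has a multiset $t\colon C\to V$ of successors. Literals take the values~$0$ and~$1$. The connectives are the constants, $\min$, $\max$, $+$ and~$\cdot$, with $0\cdot\infty=0$. The modalities are
\[
\Diamond u=\sup\nolimits_{t(y)>0}u(y),\qquad \Box u=\inf\nolimits_{t(y)>0}u(y),\qquad \mathsf{sum}\,u=\textstyle\sum_y t(y)\,u(y).
\]
We also include the Presburger modalities of~\cite{HS19}, which read positive values as true and return~$0$ or~$1$. These are the conditions $\sum_j a_j\cdot t(\{u_j>0\})>a$ and $\sum_j a_j\cdot t(\{u_j=0\})\le a$, with $a_j,a\in\mathbb N$. Finally, there are $\{0,1\}$-valued \emph{tests} $[X\ge c]$ and $[X\le c]$, whose argument must not be recursive. As the second test is antitone, systems are solved component by component. Thresholds in tests and goals are finite. In the extension \emph{with recursive tests}, the argument of $[X\ge c]$ may be recursive.

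For instance, $X=_\mu p+\mathsf{sum}\,X$ counts the paths that end in a $p$-state. The system $Y=_\nu p+q\cdot\Box X+\neg q\cdot\Box Y$, $X=_\mu Y$ computes the least number of $p$-states on a path that visits~$q$ infinitely often.

\item \emph{The fuzzy logic $\Fuz(F)$} has $V=[0,1]$. Atoms take values in~$V$, with $\neg p=1-p$, and a state has a fuzzy set $t\colon C\to V$ of successors. The modalities are
\[
\Diamond u=\sup\nolimits_y\min(t(y),u(y)),\qquad \Box u=\inf\nolimits_y\max(1-t(y),u(y)).
\]
The connectives are rational constants and shifts, $\min$, $\max$, and a finite set~$F$ of monotone \emph{\L ukasiewicz connectives}. By these we mean continuous piecewise affine functions with integer coefficients and rational constant terms. Goals are rational. Thus $\Fuz(\emptyset)$ adds fixpoints to the concept language of non-expansive fuzzy $\mathcal{ALC}$~\cite{GSW25a} with one role.
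\end{enumerate}
\end{expl}

\section{Certificates and Tracking Automata}\label{sec:cert}

We measure distances between values on a scale, which may split~$V$ into intervals that lie infinitely far apart.

\begin{defn}[Non-expansiveness]
A \emph{scale} $(K,h)$ consists of a set $K\subseteq V$ of \emph{cut points}, with $0\in K$, and a strictly increasing map $h\colon V\to\mathbb R$. Let $\cut c$ be the largest cut point that is at most~$c$. For real $d\ge0$, put
\[
c\dn d=\min\{a\in V\mid a\ge\cut c,\ h(a)\ge h(c)-d\}.
\]
Suppose that each component of~$E$ is equipped with a scale. Then~$E$ is \emph{non-expansive} if every equation satisfies, for the scale of its component,
\begin{equation}\label{eq:ne}
o_i(u\dn d)\ge o_i(u)\dn d\qquad\text{for all $u$ and all $d\ge0$}.
\end{equation}
Here $u\dn d$ arises by applying $\dn d$ to the recursive arguments only. For modalities,~\eqref{eq:ne} is required pointwise, over all sets.
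\end{defn}

\noindent For the \emph{unit scale}, given by $K=\{0\}$ and $h(c)=c$, condition~\eqref{eq:ne} amounts to $o_i(u\ominus1)\ge o_i(u)\ominus1$. This holds automatically if $B=1$. For the \emph{discrete scale}, where $K=V$, we have $c\dn d=c$, so~\eqref{eq:ne} always holds.

On any scale, $c\dn d$ is monotone in~$c$, we have $c\dn0=c$, and $c\dn d=\cut c$ for large~$d$. Moreover, if $\varepsilon>0$ is the least difference between consecutive values of~$h$, then
\begin{equation}\label{eq:slack}
(c\ominus1)\dn d\le c\dn(d+\varepsilon).
\end{equation}
Indeed, for $c\in K$ the right-hand side is~$c$. Otherwise $\cut{c-1}=\cut c$ and $h(c-1)-d\le h(c)-d-\varepsilon$.

Fix a non-expansive system~$E$. Let~$K_i$ be the set of cut points for the component of~$X_i$, and put $\kappa=\max_i|K_i|$. Of the statements $X_i\ge c$, we track only those at cut points and one more, marked~$*$, whose threshold varies from state to state. Formally, the set of \emph{claims} is
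\[
Q=\{(i,k)\mid 1\le i\le n,\ k\in K_i\cup\{*\}\},
\]
so $|Q|\le n(\kappa+1)$. A claim is local or modal according to its equation. Its \emph{level} under $v\in V^n$ is
\[
\lev_v(i,*)=v_i,\qquad \lev_v(i,k)=\begin{cases}k&\text{if }k\le v_i\\0&\text{otherwise}\end{cases}\quad(k\in K_i).
\]
A \emph{link} is a pair $((i,k),(j,k'))$ of claims such that~$X_j$ is a recursive argument of equation~$i$, and $k=*$ iff $k'=*$. It is local or modal according to its first claim. Given a claim $q=(i,k)$, a set~$R$ of links and $v\in V^n$, we define a vector $w(q,R,v)$ of arguments for~$o_i$. Its entry for~$X_j$ is
\begin{itemize}
\item $v_j$, if~$X_j$ is not recursive;
\item $\max(\{0\}\cup\{\lev_v(j,k')\mid(q,(j,k'))\in R\})$, if~$X_j$ is recursive and $k\ne*$;
\item $v_j$, if~$X_j$ is recursive, $k=*$ and $(q,(j,*))\in R$;
\item $v_j\ominus1$, if~$X_j$ is recursive, $k=*$ and $(q,(j,*))\notin R$.
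\end{itemize}
The last clause is the essential one: a claim may use all but one unit of a recorded value without this use being tracked.

\begin{defn}[Certificate]\label{def:cert}
A \emph{label} is a pair $(v,L)$, with $v\in V^n$ and~$L$ a set of local links, such that
\begin{itemize}
\item[(a)] $o_i(w(q,L,v))\ge\lev_v(q)$ for every local claim $q=(i,k)$;
\item[(b)] every infinite $L$-path is even.
\end{itemize}
A \emph{certificate} on a coalgebra $(C,\xi)$ consists of labels $(v_x,L_x)$ and sets $R_{xy}$ of modal links, for $x,y\in C$, such that
\begin{itemize}
\item[(c)] $(o_i)_C\bigl(y\mapsto w(q,R_{xy},v_y)\bigr)(\xi(x))\ge\lev_{v_x}(q)$ for every~$x$ and every modal claim $q=(i,k)$;
\item[(d)] every infinite path in the \emph{link graph} is even. This graph has nodes $C\times Q$, edges $(x,q)\to(x,q')$ for $(q,q')\in L_x$, and edges $(x,q)\to(y,q')$ for $(q,q')\in R_{xy}$.
\end{itemize}
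\end{defn}

\noindent Condition~(d) is checked by an automaton that reads words $(L_0,R_0)(L_1,R_1)\dots$ of pairs of sets of links. A \emph{trace} of such a word starts at an arbitrary time~$j_0$ in an arbitrary claim. For each $j\ge j_0$, it follows finitely many links from~$L_j$ and then one link from~$R_j$. The word is \emph{good} if all its traces are even.

The words that are not good are recognized by a nondeterministic B\"uchi automaton with $\mathcal O(n|Q|)$ states. It guesses an odd priority and a trace that never exceeds this priority, and signals whenever the priority is met. Determinization~\cite{Piterman07} and complementation give a deterministic parity automaton $(D,\delta,z_0,\Omega)$ for the good words, with priorities $\Omega\colon D\to\{1,\dots,l\}$. We have $l=\mathcal O(n|Q|)$, and the automaton can be built in time $2^{\poly(n,\kappa)}$. These bounds depend on~$B$ only through~$\kappa$.

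\section{Satisfiability Checking for Non-Expansive Systems}\label{sec:alg}

The algorithm accesses the functor only through the following many-valued form of the one-step problem.

\begin{defn}[One-step satisfiability]
An instance consists of a finite set~$U$ and a list of constraints $(\heartsuit,u,c)$, where $\heartsuit$ is an $m$-ary modality, $u\colon U\to V^m$ and $c\in V$. The question is whether some $t\in TU$ satisfies $\heartsuit_U(u)(t)\ge c$ for all constraints. Let~$\ell$ be the length of~$B$ plus the total length of the names in the list. The logic is \emph{one-step exponential} if the problem is decidable in time $(|U|+2)^{\poly(\ell)}$.
\end{defn}

\noindent For $B=1$, identifying elements of~$U$ on which all the maps~$u$ agree leaves at most~$2^\ell$ elements, and we obtain the hypothesis used in~\cite{HS19}.

A \emph{move} is a pair $(R,a')$ of a set of modal links and a label. A set~$U$ of moves \emph{supports} a label $(v,L)$ if there is $t\in TU$ such that
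\begin{equation}\label{eq:support}
(o_i)_U\bigl((R,(v',L'))\mapsto w(q,R,v')\bigr)(t)\ge\lev_v(q)
\end{equation}
for all modal claims $q=(i,k)$. This is an instance of one-step satisfiability. By naturality, supersets of supporting sets are supporting.

Let~$W$ be the set of pairs $(a,z)$ of a label $a=(v,L)$ and a state $z\in D$. Moves act on~$W$ by $(a,z)\cdot(R,a')=(a',\delta(z,(L,R)))$. For $Z_1,\dots,Z_l\subseteq W$, put
\[
\Phi(Z_1,\dots,Z_l)=\bigl\{(a,z)\in W\bigm|\{e\mid (a,z)\cdot e\in Z_{\Omega(z)}\}\text{ supports }a\bigr\}.
\]

\begin{alg}\label{alg:main}
The input consists of~$E$, the sets~$K_i$, and a goal $X_g\ge c$.
\begin{enumerate}
\item Construct the labels and the automaton $(D,\delta,z_0,\Omega)$.
\item Compute $\Win=\zeta_lZ_l.\cdots\zeta_1Z_1.\,\Phi(Z_1,\dots,Z_l)$ by iteration, where $\zeta_j=\nu$ for even~$j$ and $\zeta_j=\mu$ for odd~$j$.
\item Accept iff $((v,L),z_0)\in\Win$ for some label $(v,L)$ with $v_g\ge c$.
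\end{enumerate}
\end{alg}

\noindent The algorithm does not use the maps~$h$. They are needed only in the correctness proof.

\begin{thm}\label{thm:main}
In a one-step exponential logic, satisfiability of non-expansive systems~$E$ with given sets of at most~$\kappa$ cut points per component is decidable in time $2^{\poly(|E|,\kappa)}$. Satisfiable instances have models with $2^{\poly(|E|,\kappa)}$ states.
\end{thm}
\begin{proof}
Correctness and the bound on models follow from Theorem~\ref{thm:correct} below. There are at most $(B+1)^n2^{|Q|^2}$ labels, so $|W|$ and the number of moves are $2^{\poly(|E|,\kappa)}$. The iteration evaluates~$\Phi$ at most $(|W|+1)^l$ times. Each evaluation solves~$|W|$ one-step instances, in which~$U$ is a set of moves and $\ell\le|Q|\cdot|E|$.\qed
\end{proof}

\noindent The unit scale and the discrete scale give

\begin{cor}\label{cor:generic}
Satisfiability in a one-step exponential logic is in \TwoExpTime. It is in \ExpTime if all operators satisfy $o(u\ominus1)\ge o(u)\ominus1$.
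\end{cor}

\noindent We now turn to the examples. The \emph{dual} of an operator~$o$ is $u\mapsto B-o(B-u)$.

\begin{lem}\label{lem:onestep}
The logics of Example~\ref{ex:logics}, extended with duals, are one-step exponential. Here, integer values are truncated at~$B$, and fuzzy values and weights are restricted to multiples of $1/B$.
\end{lem}
\begin{proof}
The values of the atoms are found separately, by exhaustive search. In the probabilistic case, the remaining constraints are strict and non-strict linear inequalities in~$|U|$ variables, which we solve by linear programming.

In the other cases, $t$ is a finite union or sum of structures with a single successor; an infinite multiplicity can be replaced with a large finite one. There are at most $|U|\cdot B$ such generators. With each constraint we associate the value of its modality (before dualizing), or, for a Presburger modality, its linear form truncated at $a+1$. Adding a generator updates each of these numbers by a maximum, a minimum or a truncated sum. There are $2^{\poly(\ell)}$ tuples of such numbers, so a graph search finds all attainable ones.\qed
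\end{proof}

\begin{prop}\label{prop:upper}
The following logics have satisfiability in \ExpTime, and their satisfiable instances have models with $2^{\poly}$ states:
\begin{enumerate}
\item $\Rel(F)$ and its probabilistic variant, if~$F$ is effective and all its members are non-expansive for the supremum norm;
\item the integer $\mu$-calculus;
\item $\Fuz(F)$, if all members of~$F$ are non-expansive for the supremum norm.
\end{enumerate}
Satisfiability is in \TwoExpTime for $\Rel(F)$ with any effective~$F$, and for the integer $\mu$-calculus with recursive tests.
\end{prop}
\begin{proof}
\emph{Relational and probabilistic logics.} Rounding commutes with subtracting~$1$. So the modalities, and~$f_b$ for non-expansive~$f$, satisfy the inequality in Corollary~\ref{cor:generic}, as do the basic connectives. That corollary gives both bounds.

\emph{Integer logics.} Choose $B\ge2$ larger than all thresholds in the tests and the goal. The map $\pi(x)=\min(x,B)$ preserves all suprema and infima, and every operator satisfies $\pi(o(u))=\pi(o(\pi\circ u))$. By Lemma~\ref{lem:transfer}, applied to one component at a time, we may truncate all operators at~$B$.

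Next we remove the antitone tests. For each~$X_i$, add a variable $\overline X_i$ with the dual operator and the opposite fixpoint type, so that $\overline X_i=B-X_i$. Express $[X_j\le c]$ as a monotone function of~$\overline X_j$, and its dual as a monotone function of~$X_j$. These tests are not recursive, so the components of the new system are the old components and their duals. Corollary~\ref{cor:generic} now gives the \TwoExpTime bound.

Suppose that no test is recursive. On the old components, take $K=\{0,1,2\}$ and $h(c)=\ln\ln c$ for $c\ge2$. Then
\[
c\dn d=\lceil c^\lambda\rceil\quad\text{for all }c\in V,\qquad\text{where }\lambda=e^{-d}\in(0,1].
\]
We have $\sum_jx_j^\lambda\ge(\sum_jx_j)^\lambda$ and $x^\lambda y^\lambda=(xy)^\lambda$. Since values are integers, this gives~\eqref{eq:ne} for $+$, $\cdot$ and $\mathsf{sum}$; for the latter, repeat each summand according to its multiplicity. Truncation preserves these inequalities. The operators $\min$, $\max$, $\Diamond$, $\Box$, the constants and the literals clearly satisfy~\eqref{eq:ne}. Presburger modalities do so because $\dn d$ preserves positivity, and tests because they have no recursive argument.

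On the dual components, take the mirror image of this scale, with cut points $\{0,B-1,B\}$ and the map $c\mapsto-h(B-c)$. To verify~\eqref{eq:ne} there, let $c\up d$ be the largest~$a$ with $\cut a=\cut c$ and $h(a)\le h(c)+d$ on the original scale. Then $a\dn d\le c$ iff $a\le c\up d$. Hence $o(u\up d)\dn d\le o((u\up d)\dn d)\le o(u)$, that is, $o(u\up d)\le o(u)\up d$. This is~\eqref{eq:ne} for the dual of~$o$. So Theorem~\ref{thm:main} applies with $\kappa=3$.

\emph{Fuzzy logics.} A continuous piecewise affine function on a cube is a maximum of minima of its affine pieces~\cite{Ovchinnikov02}. If $f\in F$ is non-expansive, then each piece has non-negative integer coefficients with sum at most~$1$, so it is a constant or of the form $x_j+c$. Thus~$f$ is definable, and we may assume $F=\emptyset$.

Let~$N$ be a common denominator, of polynomial length, of the numbers in the input, and let~$V'$ consist of the multiples of $1/(2N)$ in $[0,1]$. We show that satisfiability over $[0,1]$ and over~$V'$ coincide; then Corollary~\ref{cor:generic} applies. A model over~$V'$ is a model over $[0,1]$, by Lemma~\ref{lem:transfer} for the inclusion. Conversely, let~$\pi$ round to the nearest multiple of $1/N$, with ties rounded down, and let~$\rho$ do the same but leave ties unchanged. Then~$\pi$ preserves suprema, fixes the constants and commutes with the shifts in the input. Moreover, $\pi\le\rho$ and $\rho(1-x)=1-\rho(x)$. Given a model over $[0,1]$, apply~$\rho$ to all weights and all values of atoms. The listed properties give the hypothesis of Lemma~\ref{lem:transfer} for~$\pi$, so the goal is preserved.\qed
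\end{proof}

\noindent The doubly logarithmic scale plays the role for polynomials that the logarithmic scale plays for homogeneous maps in nonlinear Perron--Frobenius theory~\cite{LN12}.

\section{Soundness and Completeness}\label{sec:correct}

We continue with a fixed non-expansive system~$E$.

\begin{thm}[Soundness and completeness]\label{thm:correct}
Algorithm~\ref{alg:main} accepts if and only if the goal is satisfiable. In this case, there is a model with at most $2^{|Q|^2}|W|$ states.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:truth} and~\ref{lem:extract}, a state~$x$ satisfies $X_g\ge c$ iff its coalgebra has a certificate with $(v_x)_g\ge c$. By Lemma~\ref{lem:existence}, the algorithm decides whether such a coalgebra exists, and the size bound holds.\qed
\end{proof}

\noindent Given a certificate and a position $p=(x,i)$, we write $v(p)$ for $(v_x)_i$. We denote the node $(x,(i,k))$ of the link graph by $(p,k)$ and its level by $\lev(p,k)$. Let $u_{p,k}\in V^{\dep(p)}$ be the argument that appears for this node in condition~(a) or~(c). Both conditions then read
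\begin{equation}\label{eq:just}
f_p(u_{p,k})\ge\lev(p,k).
\end{equation}

\begin{lem}[Truth]\label{lem:truth}
Every certificate satisfies $v\le s$.
\end{lem}
\begin{proof}
We use induction over the components. Fix a component~$\Gamma$ with scale $(K,h)$, and assume $v\le s$ on all other components on which~$\Gamma$ depends. We describe strategies for Eloise in the evaluation game. As soon as the play reaches a pair $(p',c')$ for which $c'\le s(p')$ is already known, she switches to a winning strategy (Theorem~\ref{thm:game}). All her moves below are bounded by~$v$, so this happens whenever the play leaves~$\Gamma$.

\emph{Step 1: $\cut{v(p)}\le s(p)$ on~$\Gamma$.} At $(p,c)$, Eloise maintains a cut point~$k$ with $c\le\lev(p,k)$; initially $c=k=\cut{v(p)}$. She plays $u_{p,k}$, which is legal by~\eqref{eq:just}. Suppose that Abelard answers $(p',c')$ with~$p'$ in~$\Gamma$. Since $1\le c'\le u_{p,k}(p')$, there is an edge $(p,k)\to(p',k')$ with $c'\le\lev(p',k')$, and she continues with~$k'$. An infinite play inside~$\Gamma$ follows a path in the link graph, so it is even by~(d).

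\emph{Step 2: if $v\dn(d+\varepsilon)\le s$ on~$\Gamma$, then $v\dn d\le s$ on~$\Gamma$.} Here $d\ge0$, and~$\varepsilon$ is as in~\eqref{eq:slack}. At $(p,c)$ with $c\le v(p)\dn d$, Eloise plays $u_{p,*}\dn d$. This is legal, because~\eqref{eq:ne} and~\eqref{eq:just} give
\[
f_p(u_{p,*}\dn d)\ge f_p(u_{p,*})\dn d\ge v(p)\dn d.
\]
Suppose that Abelard answers $(p',c')$ with~$p'$ in~$\Gamma$. If there is an edge $(p,*)\to(p',*)$, then $c'\le v(p')\dn d$, and she continues in the same way. Otherwise,~\eqref{eq:slack} gives
\[
c'\le(v(p')\ominus1)\dn d\le v(p')\dn(d+\varepsilon)\le s(p'),
\]
and she switches to a winning strategy. An infinite play in which she never switches follows a path in the link graph, so it is even.

By Step~1, $v\dn(j\varepsilon)\le s$ holds on~$\Gamma$ for large $j\in\mathbb N$. Applying Step~2 $j$~times gives $v=v\dn0\le s$ on~$\Gamma$.\qed
\end{proof}

\begin{lem}\label{lem:extract}
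Every coalgebra has a certificate with $v=s$.
\end{lem}
\begin{proof}
Put $v=s$, and let~$\sigma$ be a positional strategy that wins from Eloise's whole winning region. We define the link graph, which determines the sets $L_x$ and $R_{xy}$. Nodes of level~$0$ get no outgoing edges and satisfy~\eqref{eq:just} trivially. For a node $(p,k)$ of positive level, put $u=\sigma(p,\lev(p,k))$. Every answer to~$u$ is won by Eloise, so $u\le s$. Below, $p'$ ranges over the positions in $\dep(p)$ that lie in the component of~$p$.

If $k=*$, add an edge to $(p',*)$ whenever $u(p')=s(p')>0$. For all other~$p'$ we have $u(p')\le s(p')\ominus1$. Hence $u_{p,*}\ge u$, which gives~\eqref{eq:just}.

If $k\ne*$, add an edge to $(p',\cut{u(p')})$ whenever $\cut{u(p')}>0$. Then $u_{p,k}\ge u\dn d$ for large~$d$. By~\eqref{eq:ne}, $f_p(u_{p,k})\ge\cut{f_p(u)}\ge k$, which is~\eqref{eq:just}.

In both cases, the map $(p,k)\mapsto(p,\lev(p,k))$ turns each edge into a legal answer to~$\sigma$. So infinite paths become plays that follow~$\sigma$, and these are even. This proves~(b) and~(d).\qed
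\end{proof}

\begin{lem}[Existence]\label{lem:existence}
For a label~$a_0$, we have $(a_0,z_0)\in\Win$ iff~$a_0$ occurs in a certificate on some coalgebra. The coalgebra can be chosen to have at most $2^{|Q|^2}|W|$ states.
\end{lem}
\begin{proof}
Consider the following parity game on~$W$. A node $(a,z)$ has priority $\Omega(z)$. There, Eloise picks a set~$U$ that supports~$a$, Abelard picks $e\in U$, and the play continues at $(a,z)\cdot e$. Since support is upward closed, $\Win$ is the standard fixpoint expression for Eloise's winning region~\cite{EJ91}. She wins an infinite play from $(a_0,z_0)$ iff the word read by the automaton is good.

Suppose that~$a_0$ occurs in a certificate on $(C,\xi)$. Eloise maintains a state~$x$ that carries the current label. She plays the image~$U$ of the map $g\colon y\mapsto(R_{xy},(v_y,L_y))$. By~(c) and naturality, $Tg(\xi(x))\in TU$ satisfies~\eqref{eq:support}. When Abelard picks $e\in U$, she continues with some~$y$ such that $g(y)=e$. Every trace of the resulting word gives a path in the link graph, so the word is good.

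Conversely, fix a positional strategy that wins from $(a_0,z_0)$, and let~$W_0$ be the set of nodes reachable under it. For $\omega\in W_0$, let $U_\omega$ be the chosen set, and let $t_\omega\in TU_\omega$ satisfy~\eqref{eq:support}. Let~$C$ consist of the pairs $(R,\omega)$, where~$R$ is a set of modal links and $\omega\in W_0$. The maps
\[
\iota_\omega\colon U_\omega\to C,\qquad\iota_\omega(R',a')=(R',\omega\cdot(R',a'))
\]
are injective. For $x=(R,\omega)$, put $\xi(x)=T\iota_\omega(t_\omega)$, and give~$x$ the label of~$\omega$. Put $R_{xy}=R'$ if $y=\iota_\omega(R',a')$, and $R_{xy}=\emptyset$ if~$y$ is not in the image of~$\iota_\omega$. Condition~(c) follows from~\eqref{eq:support} by naturality.

For~(d), take an infinite path in the link graph. If it uses finitely many modal links, it is even by~(b). Otherwise, its modal links follow moves allowed by the strategy, starting in~$W_0$. It is therefore a trace of the word of a winning play from $(a_0,z_0)$, and hence even.\qed
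\end{proof}

\section{Lower Bounds and Dichotomies}\label{sec:lower}

\begin{thm}[Finite precision]\label{thm:dichotomy}
Let~$F$ be a finite effective set of monotone functions. Satisfiability in $\Rel(F)$ is \ExpTime-complete if all members of~$F$ are non-expansive for the supremum norm, and \TwoExpTime-complete otherwise.
\end{thm}

\begin{thm}[Integer arithmetic]\label{thm:integer}
Satisfiability in the integer $\mu$-calculus is \ExpTime-complete. With recursive tests, it is \TwoExpTime-complete.
\end{thm}

\noindent The upper bounds are in Proposition~\ref{prop:upper}. Both logics contain the two-valued $\mu$-calculus, which is \ExpTime-hard~\cite{FL79}. It remains to prove \TwoExpTime-hardness, which we do in three lemmas. The first extracts a threshold test from any function that fails to be non-expansive.

\begin{lem}[Amplification]\label{lem:amplify}
Let~$F$ be effective, and suppose that $f\in F$ is not non-expansive. There is a constant~$b_0$ such that, for $N=2^m$ and $b=m+b_0$, one can construct in time $\poly(m)$ a term $\mathsf{sg}(X)$, built from connectives with shared subterms, whose value is~$0$ for $X=0$ and~$N$ for $X>0$.
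\end{lem}
\begin{proof}
By monotonicity, there are $x\in[0,1]^k$ and $\tau>0$ with $f(x\oplus\tau)-f(x)>\tau$, where~$k$ is the arity of~$f$ and~$\tau$ is added to every coordinate. Decreasing~$x$ and increasing~$\tau$ slightly, we may assume that both are dyadic. Fix a rational $\gamma\in(0,1)$ with $f(x\oplus\tau)-f(x)>(1+2\gamma)\tau$. For large~$b$, the vector $a=Bx$ and the number $A=B\tau$ are integral, and the monotone function
\[
g(z)=f_b(a_1\oplus z,\dots,a_k\oplus z)\qquad(z\in\mathbb N)
\]
satisfies $g(A)-g(0)\ge(1+2\gamma)A$. Choose~$b_0$ so that this holds for all $b\ge b_0$, and so that $\gamma\tau2^{b_0}\ge1$. Then $\gamma A\ge N$.

Let~$d$ be an integer with $1\le d\le\gamma A$. The intervals $[jd,(j+1)d]$ for $0\le j<\lceil A/d\rceil$ cover $[0,A]$, and there are at most $(1+\gamma)A/d$ of them. So the average increase of~$g$ on these intervals is at least $\alpha d$, where $\alpha=(1+2\gamma)/(1+\gamma)>1$. We find an index~$j$ with at least this increase using $\mathcal O(b)$ evaluations of~$g$: repeatedly halve the range of indices, and keep a part whose average is at least that of the whole. The term
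\[
f_b\bigl(Z\oplus(a_1+jd),\dots,Z\oplus(a_k+jd)\bigr)\ominus g(jd)
\]
then maps $Z=0$ to~$0$, and maps $Z=d$ to a computable value $d'\ge\alpha d$.

Start with $\min(X,1)$ and $d=1$, and compose such terms until $d>\gamma A$. This takes $\mathcal O(b)$ rounds. Finally, take the minimum with~$N$.\qed
\end{proof}

We now consider Kripke models in which each state describes a memory access. Atoms encode an \emph{address} $r\in\{1,\dots,N\}$, a \emph{read bit} $\mathsf{rd}$ and a \emph{write bit} $\mathsf{wr}$. Let $p_0,\dots,p_{m-1}$ be the binary digits of $r-1$. We need terms for $r-1$ and for
\[
\mathsf{ge}(X)=\begin{cases}N&\text{if }X\ge r\\0&\text{otherwise.}\end{cases}
\]
In $\Rel(F)$ with~$F$ as in Lemma~\ref{lem:amplify}, we obtain $r-1$ from~$0$ by applying $Z\mapsto\max(Z,\min(p_j,Z\oplus2^j))$ for all $j<m$. Similarly, we obtain $X\ominus(r-1)$ from~$X$ by applying $Z\mapsto\max(Z\ominus2^j,\min(\neg p_j,Z))$. Then $\mathsf{ge}(X)=\mathsf{sg}(X\ominus(r-1))$. In the integer $\mu$-calculus with recursive tests, we have
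\[
\textstyle r-1=\sum_j2^j\cdot p_j,\qquad\mathsf{ge}(X)=N\cdot\bigl[X+\sum_j2^j\cdot\neg p_j\ge N\bigr].
\]
In that logic, we multiply all further literals by~$\infty$, view a multigraph as a Kripke model, and truncate at some $B>N$ as in Proposition~\ref{prop:upper}. The rest of the proof is the same for both logics.

Put $\mathsf{at}(X)=\max(r-1,\mathsf{ge}(X))$ and $\mathsf{off}(X)=\max(X,\min(r,\mathsf{ge}(X\oplus1)))$. For $1\le c\le N$, we have
\begin{equation}\label{eq:filters}
\begin{aligned}
\mathsf{at}(X)\ge c&\iff c<r\text{ or }X\ge r,\\
\mathsf{off}(X)\ge c&\iff\begin{cases}X\ge c&\text{if }c\ne r\\X\ge c-1&\text{if }c=r.\end{cases}
\end{aligned}
\end{equation}
Consider the following four equations, for $\beta\in\{0,1\}$, with $X_0,X_1$ outermost:
\[
Y_\beta=_\nu\min\bigl(\mathsf{off}(\Box Y_\beta),\mathsf{at}(\Box Z_\beta)\bigr),\qquad X_\beta=_\mu Y_\beta.
\]
Here $\Box Z_\beta$ abbreviates a case distinction on the bits of the current state, where~$Z_\beta$ stands for $Y_{\mathsf{wr}}$ if $\mathsf{rd}=\beta$, and for $X_{\mathsf{wr}}$ otherwise.

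A \emph{fault} on a path is an access whose read bit differs from the write bit of the latest earlier access to the same address. The first access to an address is not a fault.

\begin{lem}[Memory]\label{lem:memory}
We have $Y_0\ge N$ at a state~$x$ iff every infinite path from~$x$ has only finitely many faults.
\end{lem}
\begin{proof}
We use the evaluation game for the four equations. By~\eqref{eq:filters}, Eloise has a least legal move at variable~$Y_\beta$ and level $c\le N$. It allows Abelard to choose a successor state and one of the following:
\begin{itemize}
\item an \emph{off-step} to~$Y_\beta$, with level at most~$c$ if $c\ne r$, and at most $c-1$ if $c=r$;
\item if $c\ge r$, an \emph{at-step} to~$Z_\beta$, with level at most~$r$.
\end{itemize}
From~$X_\beta$, her least move leads to~$Y_\beta$ at the same state, with level at most~$c$. Thus Abelard can keep the level at~$c$ along any path, and he can do so in exactly one way: by at-steps at address~$c$ and off-steps elsewhere. In such a play, after the first access to~$c$, the index~$\beta$ is the bit last written to~$c$. From then on, the play visits $X_0$ or~$X_1$ exactly after the faults at address~$c$.

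Suppose that all paths have finitely many faults, and let Eloise make least moves. Levels never increase, so in an infinite play the level is eventually constant. The play therefore visits $X_0,X_1$ finitely often, and she wins.

Conversely, a path with infinitely many faults has infinitely many at one address~$c$. Abelard follows this path on level~$c$, which every legal move of Eloise permits, and wins. So $Y_0<c\le N$ at~$x$.\qed
\end{proof}

\noindent A memory that is only eventually reliable suffices if computations can be restarted, an idea familiar from lossy counter machines~\cite{Mayr03}.

\begin{lem}[Simulation]\label{lem:simulation}
Satisfiability is \TwoExpTime-hard in $\Rel(F)$, for~$F$ as in Lemma~\ref{lem:amplify}, and in the integer $\mu$-calculus with recursive tests.
\end{lem}
\begin{proof}
By~\cite{CKS81}, every language in \TwoExpTime is decided by an alternating Turing machine~$M$ that halts on all branches and uses one binary tape of length $N=2^m$, with~$m$ polynomial in the input length. We may assume that the control state and the bit read determine the bit written and two transitions, each consisting of a control state and a head move. We let~$M$ begin with a deterministic \emph{initialization}, which sweeps over the tape and writes the initial contents, whatever it reads.

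Each model state encodes an access, whose address is the head position (computed modulo~$N$). It also encodes a control state and a \emph{tag} in $\{0,1,2\}$. A \emph{start state} has address~$1$ and the first control state of the initialization. By the usual bitwise encoding, a two-valued modal formula~$\psi$ of polynomial size expresses the following.
\begin{enumerate}
\item The control state is not rejecting, and $\mathsf{wr}$ is the bit that~$M$ writes on reading $\mathsf{rd}$.
\item Unless the control state is accepting, every successor with tag $j\in\{0,1\}$ has the control state and address given by the $j$-th transition. Both tags occur among the successors if the control state is universal, and at least one occurs if it is existential.
\item Some successor is a start state with tag~$2$.
\end{enumerate}
Deterministic steps count as universal steps with two equal transitions. Add the equation $S=_\nu\min(\psi,\Box S)$, and take the goal $\min(S,Y_0)\ge N$. By Lemma~\ref{lem:memory}, the goal says that~$\psi$ holds at all reachable states and that every path has finitely many faults.

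Suppose that~$M$ accepts. Grow a tree from a start state by following an accepting strategy. Attach to every node a further child with tag~$2$, at which the construction restarts. Let each read bit be the bit last written to that address on the path, or~$0$ if there is none. This tree satisfies~$\psi$ everywhere and has no faults.

Conversely, unravel a model of the goal into a tree. If every node had a fault strictly below it, some path would have infinitely many faults. So some node has none. By item~3, it has a child~$y$ that is a start state. The initialization starting at~$y$ writes every cell, and all later reads return the bit last written. Hence the paths from~$y$ along tags $0,1$ describe computations of~$M$, until they reach an accepting control state. They never reach a rejecting one, and they branch as item~2 requires. Since~$M$ halts on all branches, it accepts.\qed
\end{proof}

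\noindent This completes the proofs of Theorems~\ref{thm:dichotomy} and~\ref{thm:integer}. The reduction uses just one alternation, with two least fixpoints around two greatest fixpoints.

Over the reals there is no bound on precision, and an expanding \L ukasiewicz connective can store words in the digits of a threshold. We exploit this by a reduction from Post's correspondence problem, as has been done for \L ukasiewicz description logic with global assumptions~\cite{CS13}. Here, one arbitrary expanding connective has to suffice.

\begin{thm}[Real values]\label{thm:fuzzy}
Let~$F$ be a finite set of monotone \L ukasiewicz connectives. Satisfiability in $\Fuz(F)$ is \ExpTime-complete if all members of~$F$ are non-expansive for the supremum norm, and undecidable otherwise.
\end{thm}
\begin{proof}
The upper bound is in Proposition~\ref{prop:upper}. For \ExpTime-hardness, a two-valued formula is satisfiable iff it takes value~$1$ in some fuzzy model. To obtain a Kripke model from a fuzzy one, apply the characteristic function of $(\frac12,1]$ to weights and atoms, and use Lemma~\ref{lem:transfer}.

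Now suppose that $f\in F$ is not non-expansive. Then some full-dimensional affine piece of~$f$ has coefficient sum $k\ge2$. Choose a rational point~$a$ in the interior of its domain, and a small rational $\tau\in(0,1)$. The monotone term $G(Z)=f(a\oplus Z)\ominus f(a)$ then equals $kZ$ for $Z\in[0,\tau]$. Put $A=k^2\ge4$. For a digit $e\in\{0,\dots,A-1\}$, put $H_e(Z)=G(G(Z\ominus e\tau/A))$. For $0<c<\tau$, we have
\[
H_e(Z)\ge c\iff Z\ge(c+e\tau)/A,
\]
and the new threshold again lies in $(0,\tau)$.

Code words over $\{1,2\}$ by $\code\epsilon=\theta:=\tau/(2A)$ and $\code{we}=(\code w+e\tau)/A$. This code is injective, since the integer part of $A\code w/\tau$ is the last letter of~$w$, or~$0$ if~$w$ is empty. All numbers $\code w$ and $\tau-\code w$ lie in $[\theta,\tau)$. Composing the terms~$H_e$, respectively $H_{A-1-e}$, along the letters~$e$ of~$w$ gives terms $H_w$ and $\overline H_w$ such that
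\begin{equation}\label{eq:push}
\begin{aligned}
H_w(Z)\ge\code{w'}&\iff Z\ge\code{w'w},\\
\overline H_w(Z)\ge\tau-\code{w'}&\iff Z\ge\tau-\code{w'w}.
\end{aligned}
\end{equation}
Given an instance $(u_i,v_i)_{i\in I}$ of Post's problem over $\{1,2\}$, take atoms $p$, $\mathsf{end}$ and~$q_i$ for $i\in I$, and the equations
\begin{align*}
P&=_\mu\max\nolimits_i\min\bigl(q_i,\Diamond\max(\mathsf{end},P)\bigr),\\
X_u&=_\nu\min\bigl(\max(\neg\mathsf{end},p),\ \min\nolimits_i\max(\neg q_i,H_{u_i}(\Box X_u))\bigr).
\end{align*}
Define $\overline X_u$ like~$X_u$, with $\overline H_{u_i}(\Box\overline X_u)$ in place of $H_{u_i}(\Box X_u)$ and $\neg p\ominus(1-\tau)$ in place of~$p$. Define $X_v$ and $\overline X_v$ in the same way from the words~$v_i$. We require
\[
P\ge1,\qquad X_u,X_v\ge\theta,\qquad\overline X_u,\overline X_v\ge\tau-\theta.
\]
Shifts and $\min$ combine these requirements into one goal.

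A solution $i_1\dots i_j$ of the instance gives a path $x_0,\dots,x_j$ with weights~$1$. For $0\le j'<j$, let $q_{i_{j'+1}}$ have value~$1$ at~$x_{j'}$. At~$x_j$, let $\mathsf{end}=1$ and $p=\code{u_{i_1}\dots u_{i_j}}$. Let all other weights and values of atoms be~$0$. By~\eqref{eq:push}, the goal holds at~$x_0$.

Conversely, let the goal hold at~$x_0$. Call a state \emph{productive} if it starts a non-empty finite path with the following properties: all weights on it exceed $1-\theta$, some~$q_i$ exceeds $1-\theta$ at each state except the last, and $\mathsf{end}$ exceeds $1-\theta$ at the last state. The function that is~$1$ on productive states and $1-\theta$ elsewhere is a prefixpoint of the equation for~$P$. Hence~$x_0$ is productive. Let $i_1\dots i_j$ be the indices along a witnessing path. On this path, the negations of the relevant weights and atoms are below~$\theta$, and so below every threshold in~\eqref{eq:push}. Propagating the bounds on $X_u$ and $\overline X_u$ by~\eqref{eq:push}, we obtain $p\ge\code{u_{i_1}\dots u_{i_j}}$ and $p\le\code{u_{i_1}\dots u_{i_j}}$ at the last state. Likewise, $p=\code{v_{i_1}\dots v_{i_j}}$ there. Since the code is injective, $i_1\dots i_j$ is a solution.\qed
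\end{proof}

\section{Conclusion}

The generic exponential bound for coalgebraic $\mu$-calculi extends to variables that range over exponentially many values, provided that the one-step problem is exponential and the recursion is non-expansive on a scale with polynomially many cut points. This covers recursion through integer polynomials, rounded expectations and fuzzy shifts. For the relational $\mu$-calculus with shifts at finite precision, non-expansiveness is also necessary: every other effective monotone connective makes satisfiability \TwoExpTime-complete. For monotone \L ukasiewicz connectives over $[0,1]$, the same condition separates \ExpTime from undecidability.

Our dichotomies classify connectives over a fixed set of modalities. We leave open the corresponding classification of modalities, where hardness may depend on how an expanding modality interacts with the others.

\end{document}
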